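# Interaction-Grounded Learning with General Latent Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In Interaction-Grounded Learning (IGL), an agent must maximize a reward it never sees, using feedback whose meaning it is not told. Existing guarantees cover binary rewards, where the only ambiguity is which of two states is the good one. With $m$ reward levels there are $m!$ ways to assign meanings, and Xie et al. (2022) left open how to choose among them. We show that the ambiguity collapses to a single reversal, even for a continuum of rewards, whenever the reward distributions have monotone likelihood ratios and neighboring distributions overlap. Without either condition, $\Omega(m)$ bits of side information can be necessary. The proof is a stability theorem for Kendall's rank correlation used as a contrastive objective. It yields finite-sample guarantees beyond binary rewards for all three feedback models in the IGL literature. For action-inclusive feedback with finitely many levels, one baseline policy per action gives $\tilde O(\sqrt T)$ regret.

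## 1 Introduction

A person's reaction to an interactive system is rarely just approval or disapproval. A recommendation can delight, bore or offend, and a prosthetic arm can miss its target narrowly or widely. The system observes only a by-product of this reaction, such as a sentence or a brain signal. Interaction-Grounded Learning (Xie et al., 2021) asks how to optimize the underlying reward from such feedback.

The theory has advanced by enlarging the feedback model. Xie et al. (2021) let the feedback depend only on the reward, and Hu et al. (2024) gave an information-theoretic method for that setting. Xie et al. (2022) let it also depend on the action. Maghakian et al. (2023) and Zhang et al. (2024) let it depend on the user instead, and Zhang et al. (2026) extended this to multi-step problems.

To our knowledge, every finite-sample guarantee in this line assumes a binary reward. Maghakian et al. study three levels empirically, using an oracle that flags some feedback as negative. Work on language feedback allows richer rewards but supplies a verifier that interprets the feedback (Xu et al., 2025).

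The obstacle is symmetry. A learner that has separated two reward states needs one bit to name them, and a policy known to be bad provides it. A learner that has separated $m$ states must still put them in order. Xie et al. (2022) pose this as an open problem:

> *Can one baseline policy ground a latent reward that takes many values, or infinitely many?*

We answer yes for the standard models of graded responses, in which the reward is a noisy reading of a scalar quality. Noise confuses nearby rewards more often than distant ones, and this pattern reveals their order. We prove that any pair of scores that nearly maximizes the rank correlation between context and feedback recovers this order up to one global reversal (Theorem 1). The bound does not depend on the number of reward values.

The table lists the consequences. Here $n$ is the batch size, $T$ is the horizon, and $\varepsilon_{\mathsf{CB}}$ is the error of contextual bandit learning with observed rewards.

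| Feedback | Rewards | Side information | Guarantee |
|---|---|---|---|
| Action-inclusive | $m$ known levels | One baseline per action | Error $\varepsilon_{\mathsf{CB}}+\tilde O(1/n)$; regret $\tilde O(\sqrt T)$ |
| Action-inclusive | Any in $[0,1]$ | Also each action's marginal reward law | Error $\varepsilon_{\mathsf{CB}}+\tilde O(n^{-1/4})$ |
| Reward only, noisy | Any in $[0,1]$ | One baseline | Error $\tilde\Theta(n^{-1/2})$; regret $\tilde\Theta(T^{2/3})$, or $\tilde O(\sqrt T)$ with bounded likelihood ratios |
| Personalized, noisy | Any in $[0,1]$ | One baseline | Error $O(n^{-1/2})$ |

Section 2 gives the setting and a hard example. Section 3 develops the rank-contrastive objective. Section 4 presents the algorithm for action-inclusive feedback, and Section 5 treats the other two models. Section 6 discusses limitations. The appendix contains the detailed proofs.

## 2 Background

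**Interaction-Grounded Learning.** In each round the learner sees a context $x\sim d_0$ and chooses one of $K$ actions. The environment draws a hidden reward $r\in[0,1]$ with mean $R(x,a)$ and shows feedback $y$. The value of a policy is $V(\pi)=\mathbb E_\pi[r]$, and $\pi^\star$ is the best policy in a finite class $\Pi$. In the batch setting, the learner has $n$ samples collected with uniformly random actions.

The learner has finite classes $\mathcal F$ of scores $f(x,a)$ and $\Psi$ of decoders $\psi(y,a)$. At the cost of doubling them, we take both to be closed under reversal of order. We write $d=\log(K|\mathcal F||\Psi|n/\delta)$, where $\delta$ is the failure probability. In regret bounds, $d=\log(K|\mathcal F||\Psi|T)$. The letter $C$ denotes an absolute constant. The *mid-rank* of a score $f$ is
$$u_f(z)=\Pr(f(z')<f(z))+\tfrac12\Pr(f(z')=f(z)),$$
where $z'$ is drawn from the data distribution.

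**IGL with binary rewards.** Feedback is *action-inclusive* if $x\perp y\mid a,r$. It is *decodable* if $r$ is a function of $(y,a)$. Under these conditions, Xie et al. (2022) maximize $\mathrm{Cov}(f,\psi)$ for each action. This recovers a binary reward up to exchanging $0$ and $1$, and a baseline policy settles the exchange. With more levels, these conditions no longer suffice.

**Example 1 (Hardness with many levels).** Let $m$ be even, let $x$ be uniform on $\{0,\dots,m-1\}$, and let $K=2$. Fix $\lambda\in\{\frac12,1\}$. The feedback is $y=(a,j)$, where $j=x$ with probability $\lambda$ and $j$ is uniform otherwise. The reward is $\kappa_a(j)/(m-1)$ for an unknown permutation $\kappa_a$. This feedback is action-inclusive and decodable, and the law of $(x,a,y)$ does not depend on the permutations.

For each $j<m/2$, let a fair coin choose which of $\kappa_1,\kappa_2$ swaps $j$ with $j+m/2$. The other permutation fixes both. At every context the two actions differ in value by at least $1/4$, and a coin determines the better one. By Hoeffding's inequality, a fixed policy is $\frac1{16}$-optimal with probability at most $e^{-m/16}$. A learner with unlimited data and $b$ bits of side information therefore succeeds with probability at most $2^be^{-m/16}$.

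## 3 A Rank-Contrastive Perspective on General Latent Rewards

### 3.1 Grounding the Order of Rewards

Consider a random pair $(z,y)$ with $z\sim\mu$. Given $z$, the feedback has density $p_z$ with respect to its marginal law $\nu$. For action-inclusive feedback we fix an action and take $z=x$. Define
$$D_{zz'}(y,y')=p_z(y)p_{z'}(y')-p_z(y')p_{z'}(y),\qquad \mathrm{ov}(z,z')=\int\min(p_z,p_{z'})\,d\nu .$$
The total variation distance is $\mathrm{TV}(z,z')=1-\mathrm{ov}(z,z')$.

**Definition 1.** The pair is *ordered by* real-valued scores $(f^\star,\psi^\star)$ if
$$f^\star(z)\le f^\star(z')\ \text{ and }\ \psi^\star(y)\le\psi^\star(y')\quad\Longrightarrow\quad D_{zz'}(y,y')\ge0 .$$
It has *overlap* $\eta\in(0,1]$ if $\mathrm{ov}(z,z')\ge\eta$ whenever the points with scores strictly between $f^\star(z)$ and $f^\star(z')$ have $\mu$-mass at most $\eta$.

The first condition is the monotone likelihood ratio property (Karlin, 1968). The second constrains only contexts of similar rank, so the best and worst contexts may have disjoint feedback.

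**Assumption 1 (Monotone rewards).** For each action $a$, the pair $(x,r)$ is ordered by $R(\cdot,a)$ and the value of $r$. Unless $r$ is binary, the pair has overlap $\eta$. For binary $r$ we set $\eta=1$.

Every binary reward satisfies Assumption 1. The ordering condition also holds for one-parameter exponential families, and for any nondecreasing function of a quality $q(x,a)$ plus log-concave noise. The latter includes the ordered logit and probit models of ratings. The learner need not know the noise law.

Neither condition can be dropped. Example 1 with $\lambda=1$ is ordered but has no overlap. With $\lambda=\frac12$ it has overlap $\frac12$, and each action's reward laws even form a chain under stochastic dominance.

Write $s_f(z,z')=\operatorname{sgn}(f(z')-f(z))$, and similarly $s_\psi$. Our objective is Kendall's rank correlation over two independent samples:
$$\tau(f,\psi)=\mathbb E\big[s_f(z,z')\,s_\psi(y,y')\big].\tag{1}$$
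It measures how well the scores distinguish the real samples from the same samples with their feedback swapped.

Let $\sigma_f=s_fs_{f^\star}$ and $\sigma_\psi=s_\psi s_{\psi^\star}$ record agreement with the true orders. Let $W$ be the measure on $(z,z',y,y')$ with density $\frac12|D|$ with respect to $\mu^2\times\nu^2$. Write $\tau^\star$ for its total mass.

**Proposition 1.** *For an ordered pair, $\tau(f,\psi)=\int\sigma_f\sigma_\psi\,dW\le\tau^\star=\tau(f^\star,\psi^\star)$.*

*Proof.* Exchanging $y$ and $y'$ in (1) gives $\tau(f,\psi)=\frac12\int s_fs_\psi D$. Definition 1 gives $D=s_{f^\star}s_{\psi^\star}|D|$, including at ties, where $D=0$. ∎

A near-maximizer might still reverse some parts of the order and preserve others. Our central result excludes this.

**Theorem 1 (Only one symmetry remains).** *Let $(z,y)$ be ordered with overlap $\eta$ and $\tau^\star>0$. If scores $f,\psi$ satisfy $\tau(f,\psi)\ge\tau^\star-\xi$, then there is a sign $s\in\{-1,1\}$ with*
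$$\max\{W(\sigma_f\ne s),\,W(\sigma_\psi\ne s)\}\le\frac{10^3\,\xi}{\eta^3\,\tau^\star}.$$
*If all $p_z$ are mixtures of two fixed densities, the left side is at most $\xi$ without any overlap condition.*

*Proof sketch.* Take three contexts in increasing order. A determinant identity shows that the feedback pairs distinguishing the first from the second also distinguish the first from the third, to an extent given by the overlap of the last two. Giving these two comparisons opposite orientations therefore loses correlation. Chaining through neighboring contexts removes the need for direct overlap. Finally, any two comparisons can be widened to a common one, so almost all share an orientation. ∎

### 3.2 Symmetry Breaking

Three more assumptions turn an order into a reward.

**Assumption 2 (Realizability).** For each action, $\mathcal F$ contains a score that orders contexts as $R(\cdot,a)$ does, and $\Psi$ contains an exact decoder of $r$.

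An increasing transformation of one action's rewards changes nothing observable, yet it can change the optimal policy. Comparing actions therefore requires a common scale.

**Assumption 3 (Scale).** One of the following holds for all actions.

- **(a)** The reward takes known values $v_0<\dots<v_{m-1}$, and decoders output indices in $\{0,\dots,m-1\}$. Each level has probability at least $\Delta$ given $a$. The mean rank $\mathbb E[u_{R(\cdot,a)}(x)\mid a,r=v_j]$ increases by at least $\Delta$ from each level to the next.
- **(b)** The reward space is arbitrary, the marginal law of $r$ given $a$ is known, and $\tau^\star\ge\Delta$.

Define the *position* of a reward by $\mathrm{pos}(v_j)=j/(m-1)$ in case (a), and as its mid-rank given $a$ in case (b). Reversing the order replaces $\mathrm{pos}$ by $1-\mathrm{pos}$.

**Assumption 4 (Baseline).** For each action $a$, the learner knows a policy $\pi^a_{\rm bad}$ such that, under the data distribution,
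$$\mathbb E\big[\pi^a_{\rm bad}(a|x)\,(\mathrm{pos}(r)-\tfrac12)\mid a\big]\le-\beta .$$

In case (a), it suffices that always playing $a$ has mean position at most $\frac12-\beta$. For $m=2$ this is the baseline condition of Xie et al. (2022), with its two constants multiplied together.

### 3.3 Comparison to Covariance and to Seriation

For $\{0,1\}$-valued scores, $\tau(f,\psi)=2\,\mathrm{Cov}(f,\psi)$, so (1) extends the objective of Xie et al. (2022). Covariance itself does not extend. It is linear in $\psi$, so among $[0,1]$-valued decoders it is maximized by a two-valued one, which merges reward levels.

For contingency tables, Proposition 1 is known from grade correspondence analysis (Kowalczyk et al., 2004). Schriever (1983) recovers the order of a totally positive table spectrally. Han (1987) maximizes rank correlation against an observed response. Statistical seriation (Flammarion et al., 2019) reorders a matrix whose entries are observed with noise. In our problem both orders are unknown, and a context or feedback value may never recur. The new ingredient is the stability bound of Theorem 1, which makes learning with general function classes possible.

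## 4 Main Algorithm

Maximizing (1) recovers the order at rate $n^{-1/2}$. A *sharpening* step then improves the decoder. It takes a grid width $\zeta$, a class $\mathcal H$ of functions of $y$, and samples $(y,g)$ with $g\in[0,1]$. It draws $b\sim\mathrm{Bernoulli}(g)$ for each sample and returns
$$\hat h\in\arg\min_{h\in\mathcal H}\max_{h'\in\mathcal H}\ \hat{\mathbb E}\Big[\mathbf 1\{|h'-h|>8\zeta\}\big(\operatorname{sgn}(h'-h)(b-h)-4\zeta\big)\Big].\tag{2}$$
We write $\hat{\mathbb E}$ for empirical means and $\hat u$ for empirical mid-ranks.

**Algorithm 1 (Rank-IGL).** Split the data into four parts, used in steps 1, 2, 3 and 5. Perform steps 1–4 for each action.

1. *Order discovery.* Choose $(\hat f,\hat\psi)\in\mathcal F\times\Psi$ to maximize the average of $s_fs_\psi$ over disjoint pairs of samples.
2. *Sharpening, in case (a).* Apply (2) with $g=\hat u_{\hat f}(x)$ and $\zeta=\Delta/30$. Let $\mathcal H$ contain the maps $y\mapsto\theta_{\psi(y)}$ with $\psi\in\Psi$, $\theta_j\in\zeta\mathbb Z\cap[0,1]$ and $\theta_{j+1}-\theta_j\ge20\zeta$. Replace $\hat\psi$ by the decoder used in $\hat h$.
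3. *Symmetry breaking.* Estimate the expectation in Assumption 4, using $\hat\psi/(m-1)$ as the position in case (a) and $\hat u_{\hat\psi}$ in case (b). Reverse $\hat\psi$ if the estimate is positive.
4. *Scaling.* In case (a), set $\hat r=v_{\hat\psi(y)}$. In case (b), apply the known quantile function of $r$ to the empirical quantile of $\hat\psi(y)$, breaking ties uniformly at random.
5. *Policy learning.* Run an offline contextual bandit oracle on the rewards $\hat r$.

**Theoretical guarantees.** The oracle returns a policy within $\varepsilon_{\mathsf{CB}}$ of the best in $\Pi$ for the rewards it receives. Importance-weighted empirical maximization gives $\varepsilon_{\mathsf{CB}}=O(\sqrt{K\log(|\Pi|/\delta)/n})$. Online, we use Exp4, whose expected regret is $O(\sqrt{KT\log|\Pi|})$ for any rewards in $[0,1]$ (Auer et al., 2002).

**Theorem 2 (Action-inclusive feedback).** *Suppose the feedback is action-inclusive, Assumptions 1–4 hold, and $n\ge Kd\cdot\mathrm{poly}(1/\eta,1/\Delta,1/\beta)$. With probability at least $1-\delta$, Algorithm 1 returns $\hat\pi$ with*
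$$V(\pi^\star)-V(\hat\pi)\le\varepsilon_{\mathsf{CB}}+\begin{cases}\dfrac{CK^2d}{\Delta^4n}&\text{in case (a)},\\[2ex]\dfrac{CK}{\sqrt{\eta^3\Delta}}\Big(\dfrac{Kd}{n}\Big)^{1/4}&\text{in case (b)}.\end{cases}$$
*In case (a), uniform exploration followed by Exp4 on $\hat r$ has expected regret*
$$O\big(\sqrt{KT\log|\Pi|}+K\sqrt{dT}/\Delta^2\big)+Kd\cdot\mathrm{poly}(1/\eta,1/\Delta,1/\beta).$$

*Proof sketch.* Theorem 1 shows that step 1 finds both orders up to a common reversal. In case (a), the learned context rank then has well-separated means at different reward levels, so step 2 decodes the levels at a fast rate. In case (b), matching quantiles fixes the scale. Step 3 selects the orientation. ∎

In case (a), the batch cost of never observing a reward is thus of lower order than the cost of policy learning itself.

## 5 Noisy and Personalized Feedback

When all actions share a feedback channel, the order alone determines the optimal policy. We then need neither a scale nor decodability. In this section, $\pi^\star$ is greedy for $R$ and belongs to $\Pi$.

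### 5.1 Feedback That Depends Only on the Reward

Take $z=(x,a)$. Monotone rewards remain ordered after passing through a channel with monotone likelihood ratios in some score $\psi^\star(y)$ (Karlin, 1968). Every channel with a binary input has this property. We place the assumptions directly on $(z,y)$.

**Theorem 3.** *Let $(z,y)$ be ordered by $(R,\psi^\star)\in\mathcal F\times\Psi$, with overlap $\eta$ and $\tau^\star\ge\Delta$. Suppose $\mathrm{TV}(z,z')\ge\gamma|R(z)-R(z')|$ for some $\gamma\in(0,1]$. Suppose a known policy satisfies $\mathbb E_{\pi_{\rm bad}}[u_{\psi^\star}]\le\frac12-\beta$.*

1. *If $n\ge K^2d\cdot\mathrm{poly}(1/\eta,1/\Delta,1/\beta)$, a learner achieves, with probability at least $1-\delta$,*
$$V(\pi^\star)-V(\hat\pi)\le\frac{C}{\gamma\eta^4}\Big(\varepsilon_{\mathsf{CB}}+\frac{K}{\eta^3\Delta}\sqrt{\frac dn}\Big).$$
*Exploring and then committing gives regret $\tilde O(T^{2/3})$.*
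2. *The rates $n^{-1/2}$ and $T^{2/3}$ cannot be improved. This holds with three actions, three decodable levels, and constant $\eta,\Delta,\beta,\gamma$.*
3. *If $p_z\le\Lambda p_{z'}$ for all $z,z'$, a learner achieves expected regret*
$$\mathrm{poly}(\Lambda,1/\Delta,1/\beta,1/\gamma)\cdot\big(\sqrt{KT\log|\Pi|}+\sqrt{dT}+K^2d\big).$$

The $T^{2/3}$ lower bound needs the third level. With a binary reward, every decoder's conditional mean is affine in $R$, so any positively correlated decoder already ranks policies correctly.

### 5.2 Feedback That Depends on the User

Now suppose $y\perp a\mid x,r$. We apply Theorem 1 within each context, with $z=a$. Following Maghakian et al. (2023) and Zhang et al. (2024), the learner models the probability $h(a|x,y)$ of the action given the feedback.

Let $\mathcal M$ be a finite class of such models that contains the true one. Each model comes with scores $(f_h,\psi_h)$ such that, for each $x$, the kernel $h(a|x,y)$ satisfies the determinant condition of Definition 1. The true model has $f_h=R$. For example, one can take $h(a|x,y)\propto p(\psi(x,y)\mid x,a)$, where $\psi$ is a decoder and $p$ is a monotone reward model with full support.

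**Theorem 4.** *Suppose that in every context the pair $(a,y)$ has overlap $\eta$, and that $\mathrm{TV}(a,a')\ge\gamma|R(x,a)-R(x,a')|$ with $\gamma\in(0,1]$. Suppose a deterministic policy $\pi_{\rm bad}$ is known such that, in every context, more than half of the actions are better than $\pi_{\rm bad}(x)$ and at total variation distance at least $\beta$ from it. Then a learner achieves, with probability at least $1-\delta$,*
$$V(\pi^\star)-V(\hat\pi)\le\frac{CK^3}{\eta^3\beta^2\gamma}\sqrt{\frac{\log(|\mathcal M|/\delta)}{n}}.$$

## 6 Discussion

A large reward space need not create a large symmetry. Under monotone likelihood ratios and local overlap, interaction data determine the order of rewards up to reversal, and the baseline used in the binary case settles what remains.

Example 1 shows that neither condition can simply be removed, but other sufficient conditions may exist. We require $\mathcal F$ to contain the true order of contexts, whereas the binary analysis of Xie et al. (2022) needs only a weak predictor. Case (a) of Theorem 2 depends polynomially on $m$ through $\Delta\le1/m$, and we do not know whether the exponent $1/4$ in case (b) is optimal. The guarantees are statistical: step 1 assumes that the objective can be maximized over $\mathcal F\times\Psi$. Tractable surrogates, experiments, and rewards driven by several latent qualities are left for future work.

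## References

- A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 2002.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- N. Flammarion, C. Mao, P. Rigollet. Optimal rates of statistical seriation. *Bernoulli*, 2019.
- A. Han. Non-parametric analysis of a generalized regression model: The maximum rank correlation estimator. *J. Econometrics*, 1987.
- X. Hu, F. Farnia, H. Leung. An information theoretic approach to interaction-grounded learning. arXiv:2401.05015, 2024.
- S. Karlin. *Total Positivity*. Stanford University Press, 1968.
- T. Kowalczyk, E. Pleszczyńska, F. Ruland (eds.). *Grade Models and Methods for Data Analysis*. Springer, 2004.
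- J. Maghakian et al. Personalized reward learning with interaction-grounded learning (IGL). *ICLR*, 2023.
- B. Schriever. Scaling of order dependent categorical variables with correspondence analysis. *International Statistical Review*, 1983.
- T. Xie, J. Langford, P. Mineiro, I. Momennejad. Interaction-grounded learning. *ICML*, 2021.
- T. Xie et al. Interaction-grounded learning with action-inclusive feedback. *NeurIPS*, 2022.
- W. Xu et al. Formalizing learning from language feedback with provable guarantees. arXiv:2506.10341, 2025.
- M. Zhang, Y. Zhang, H. Luo, P. Mineiro. Provably efficient interactive-grounded learning with personalized reward. arXiv:2405.20677, 2024.
- M. Zhang, Y. Zhang, H. Luo, P. Mineiro. Interaction-grounded learning for contextual Markov decision processes with personalized feedback. arXiv:2602.08307, 2026.

# Appendix

## A Detailed Proofs

### A.1 Proof of Theorem 1

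Write $y\prec y'$ when $\psi^\star(y)<\psi^\star(y')$. All feedback integrals are with respect to $\nu$. Define
$$w(z,z')=\tfrac12\iint|D_{zz'}|=\iint_{y\prec y'}|D_{zz'}|,\qquad\text{so that }\mathbb E[w]=\tau^\star .$$
We have
$$\mathrm{TV}(z,z')\le w(z,z')\le\min\{1,\,2\,\mathrm{TV}(z,z')\}.\tag{3}$$
For the lower bound, integrate $D$ over $y'$ before taking absolute values. The bound $w\le1$ is the triangle inequality. For the last bound, write $D=p_z(y)(p_{z'}-p_z)(y')-p_z(y')(p_{z'}-p_z)(y)$.

If $f^\star(z)\le f^\star(z')$, then $w(z,z')=\mathbb E[s_{\psi^\star}(y,y')\mid z,z']$. Likelihood ratio order implies stochastic order. Hence $w$ depends only on the two scores, and it does not decrease when the interval between them is widened. Subscripts $i,j$ below refer to points $z_i,z_j$.

**Lemma 1 (Three points).** *If $f^\star(z_1)\le f^\star(z_2)\le f^\star(z_3)$, then*
$$\iint_{y\prec y'}\min(D_{12},D_{13})\ge w_{12}\,\mathrm{ov}_{23},\qquad\iint_{y\prec y'}\min(D_{23},D_{13})\ge w_{23}\,\mathrm{ov}_{12}.$$

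*Proof.* Expanding the determinants gives
$$p_2(y')D_{13}(y,y')=p_3(y')D_{12}(y,y')+p_1(y')D_{23}(y,y').$$
For $y\prec y'$, all three determinants are nonnegative, and $D_{12}=0$ if $p_2(y')=0$. On $\{p_2>0\}$ define
$$G(y')=\min\Big\{1,\frac{p_3(y')}{p_2(y')}\Big\},\qquad H(y')=\int\Big(p_1(y)-\frac{p_1(y')}{p_2(y')}p_2(y)\Big)_+d\nu(y).$$
The identity gives $\min(D_{12},D_{13})\ge G(y')D_{12}$ for $y\prec y'$. Since $D_{12}\le0$ for all other $y$, we also have $\int_{y\prec y'}D_{12}\,d\nu(y)=p_2(y')H(y')$. The first integral in the lemma is therefore at least $\mathbb E_{p_2}[GH]$.

The ratio $p_3/p_2$ is nondecreasing in $\psi^\star$, and $p_1/p_2$ is nonincreasing. Thus $G$ and $H$ are both nondecreasing. Chebyshev's association inequality gives
$$\mathbb E_{p_2}[GH]\ge\mathbb E_{p_2}[G]\,\mathbb E_{p_2}[H]=\mathrm{ov}_{23}\,w_{12}.$$
Reversing both orders gives the second claim. ∎

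Attach to each $z$ its quantile $t$ under $f^\star$, breaking ties with an independent uniform variable. Then $t$ is uniform on $[0,1]$, and $|t-t'|\le\eta$ implies $\mathrm{ov}(z,z')\ge\eta$.

**Lemma 2 (Chaining).** *For any interval $J\subseteq[0,1]$, any $\{-1,1\}$-valued function $g$, and independent $z,z'$,*
$$\Pr\big(g(z)\ne g(z');\,t,t'\in J\big)\le\frac9{\eta^3}\,\mathbb E\big[\mathrm{ov}(z,z')\mathbf 1\{g(z)\ne g(z')\};\,t,t'\in J\big].$$

*Proof.* Split $J$ into $k=\lceil2/\eta\rceil\le3/\eta$ equal blocks. Let $q_{ij}$ be the probability of disagreement given blocks $i$ and $j$. Draw one independent point in each intermediate block. If the endpoints disagree, some consecutive points disagree. Therefore every $q_{ij}$ is at most
$$\sum_{|l-l'|\le1}q_{ll'}=k^2\Pr(\text{disagreement in equal or adjacent blocks}\mid t,t'\in J).$$
Points in equal or adjacent blocks have overlap at least $\eta$, which proves the claim. ∎

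**Proof of Theorem 1.** Let $\sigma=\sigma_f$ where $\sigma_f\ne0$, and let $\sigma=1$ elsewhere. Then $\mathbf 1\{\sigma\ne\sigma_\psi\}\le1-\sigma_f\sigma_\psi$. By Proposition 1,
$$W(\sigma\ne\sigma_\psi)\le\xi,\qquad W(\sigma_f=0)\le\xi.\tag{4}$$
Put $e(z,z')=\iint_{y\prec y'}|D_{zz'}|\,\mathbf 1\{\sigma\ne\sigma_\psi\}$, so that $\mathbb E[e]\le\xi$.

*Step 1: a local disagreement is costly.* Suppose $t_1<t_2<t_3$ and $\sigma_{12}\ne\sigma_{13}$. At every feedback pair, one of these signs differs from $\sigma_\psi$. Lemma 1 gives $e_{12}+e_{13}\ge w_{12}\,\mathrm{ov}_{23}$.

*Step 2: removing the overlap factor.* Write $w_{12}=\int_0^1\mathbf 1\{w_{12}>\theta\}\,d\theta$. For fixed $z_1$ and $\theta$, the set $J=\{t_2>t_1:w_{12}>\theta\}$ is empty or an interval extending to $1$. Apply Lemma 2 on $J$ with $g=\sigma(z_1,\cdot)$. By symmetry, the restriction $t_2<t_3$ halves both sides. Integrating over $z_1$ and $\theta$, and then using Step 1, gives
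$$\mathbb E\big[w_{12}\mathbf 1\{\sigma_{12}\ne\sigma_{13}\};\,t_1<t_2<t_3\big]\le\frac9{\eta^3}\mathbb E[e_{12}+e_{13}]\le\frac{18\xi}{\eta^3}.\tag{5}$$
The mirror argument gives
$$\mathbb E\big[w_{23}\mathbf 1\{\sigma_{23}\ne\sigma_{13}\};\,t_1<t_2<t_3\big]\le\frac{18\xi}{\eta^3}.\tag{6}$$

*Step 3: comparing arbitrary pairs.* Draw four independent points. Each of the pairs $\{1,2\}$ and $\{3,4\}$ can be widened to the pair of extreme points, by moving first its upper endpoint and then its lower endpoint. If $\sigma_{12}\ne\sigma_{34}$, one of these moves changes the sign. The pair just before that move has weight at least $\min(w_{12},w_{34})\ge w_{12}w_{34}$.

Thus $w_{12}w_{34}\mathbf 1\{\sigma_{12}\ne\sigma_{34}\}$ is at most the sum of the integrands of (5) and (6) over the 24 ordered triples. With $W_\pm=W(\sigma=\pm1)$, taking expectations gives
$$2W_+W_-\le864\,\xi/\eta^3 .$$
The larger of $W_\pm$ is at least $\tau^\star/2$, so the smaller is at most $864\,\xi/(\eta^3\tau^\star)$. Let $s$ be the sign of the larger. By (4), replacing $\sigma$ with $\sigma_f$ or $\sigma_\psi$ adds at most $\xi$. This proves the first claim.

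*Mixtures of two densities.* If $p_z=(1-c_z)q_0+c_zq_1$, then
$$D=(c_{z'}-c_z)\big(q_0(y)q_1(y')-q_0(y')q_1(y)\big).$$
So $\sigma_f$ and $\sigma_\psi$ are independent under $W/\tau^\star$. The claim is trivial if $\xi\ge\tau^\star$. Otherwise their means have product at least $1-\xi/\tau^\star>0$. They therefore share a sign $s$, and each has magnitude at least $1-\xi/\tau^\star$. The inequality $\mathbf 1\{\sigma_f\ne s\}\le1-s\sigma_f$, and its analogue for $\psi$, complete the proof. ∎

### A.2 Two Estimation Lemmas

**Lemma 3 (Order discovery).** *Assume either hypothesis of Theorem 1, with $(f^\star,\psi^\star)\in\mathcal F\times\Psi$ and with $\eta=1$ in the mixture case. Run step 1 on $N$ samples, and let $\varepsilon_N=C\sqrt{d/N}/(\eta^3\tau^\star)$. With probability at least $1-\delta$, after reversing both true scores if necessary, each of*
$$W(\sigma_{\hat\psi}\ne1),\qquad\mathbb E\big|\mathbb E[\hat u_{\hat\psi}-u_{\psi^\star}\mid z]\big|,\qquad\mathbb E\big|\mathbb E[\hat u_{\hat f}-u_{f^\star}\mid y]\big|$$
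*is at most $\varepsilon_N$. The empirical distribution functions of all scores are also uniformly accurate to $\varepsilon_N$.*

*Proof.* Hoeffding's inequality and a union bound give $\tau(\hat f,\hat\psi)\ge\tau^\star-C\sqrt{d/N}$, so Theorem 1 applies. The Dvoretzky–Kiefer–Wolfowitz inequality handles the distribution functions and lets us replace $\hat u$ by $u$.

Since $u_\psi(y)=\frac12+\frac12\mathbb E_{y'}[s_\psi(y',y)]$, exchanging $y$ and $y'$ gives
$$\mathbb E[u_{\hat\psi}-u_{\psi^\star}\mid z]=\tfrac14\,\mathbb E_{z'}\iint(s_{\hat\psi}-s_{\psi^\star})(y',y)\,D_{z'z}(y',y).$$
Its mean absolute value is at most $W(\sigma_{\hat\psi}\ne1)$. The bound for $\hat f$ follows by exchanging the roles of $z$ and $y$. ∎

**Lemma 4 (Sharpening).** *Let $\zeta\le1/8$. Let $\mathcal H$ consist of functions $\theta\circ\psi$, where $\psi\in\Psi$ and $\theta$ is nondecreasing with values in $\zeta\mathbb Z\cap[0,1]$. Suppose some $\bar h\in\mathcal H$ satisfies $|\bar h-\mathbb E[g\mid y]|\le2\zeta$ almost surely. Then, with probability at least $1-\delta$, the estimator (2) on $N$ samples satisfies*
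$$\nu(|\hat h-\bar h|>8\zeta)\le\frac{Cd}{\zeta^4N}.$$

*Proof.* Let $\ell_{hh'}$ be the loss in (2), and let $P_{hh'}=\nu(|h-h'|>8\zeta)$. Conditioning on $y$ gives
$$\mathbb E\ell_{\bar hh'}\le-2\zeta P_{\bar hh'},\qquad\mathbb E\ell_{h\bar h}\ge2\zeta P_{h\bar h}.$$

The loss has magnitude at most $2$ and is constant on each of the $O(\zeta^{-2})$ cells determined by $(h,h',b)$. A cell is specified by two decoders, two intervals and a bit. The family of cells therefore has growth function at most $2|\Psi|^2(N+1)^4$.

The relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) bounds the error in each cell probability $P$ by $C(\sqrt{Pd/N}+d/N)$. This is at most $\zeta P/2+Cd/(\zeta N)$. Summing over the cells where the loss is nonzero gives, for all $h,h'$,
$$|\hat{\mathbb E}\ell_{hh'}-\mathbb E\ell_{hh'}|\le\zeta P_{hh'}+\rho,\qquad\rho=\frac{Cd}{\zeta^3N}.$$
Thus $\bar h$ has objective value at most $\rho$, while $\hat h$ has value at least $\zeta P_{\hat h\bar h}-\rho$. Hence $P_{\hat h\bar h}\le2\rho/\zeta$. ∎

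### A.3 Proof of Theorem 2

By a Chernoff bound, each action has $N=\Theta(n/K)$ samples in each part. Union bounds over actions and steps are absorbed in $d$.

Fix an action. By conditional independence and decodability, the density of $y$ given $x$ equals the density of $r$ given $x$, evaluated at the decoded reward. So $(x,y)$ inherits the order and overlap in Assumption 1, and Lemma 3 applies. Until step 3, we reverse the true scores if that lemma requires it.

**Case (a).** Let $g^\star(y)=\mathbb E[u_{f^\star}(x)\mid y]$. It depends only on the level of $y$ and rises by at least $\Delta$ between levels. Applying (3) with the two variables exchanged gives
$$\tau^\star\ge\mathbb E|g^\star(y)-g^\star(y')|\ge\Delta\Pr(r\ne r')\ge\Delta^2 .$$
The sample size condition therefore ensures $\varepsilon_N\le\Delta\zeta$.

The function $\mathbb E[\hat u_{\hat f}\mid y]$ also depends only on the level, and each level has mass at least $\Delta$. By Lemma 3, this function is uniformly within $\zeta$ of $g^\star$. Rounding $g^\star$ down to the grid gives $\bar h=\bar\theta\circ\psi^\star\in\mathcal H$, which meets the condition of Lemma 4. Hence $\hat h=\hat\theta\circ\hat\psi$ is within $8\zeta$ of $\bar h$ outside a set $E$ with
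$$\nu(E)\le\frac{CKd}{\Delta^4n}\le\frac{\min(\Delta,\beta)}4 .$$

Every level $j$ occurs outside $E$, so some $\hat\theta_i$ lies within $8\zeta$ of $\bar\theta_j$. Both sequences have gaps larger than $16\zeta$. The index $i$ is therefore unique and strictly increasing in $j$. Since both sequences have $m$ terms, $i=j$. Thus $\hat\psi=\psi^\star$ outside $E$.

The statistic in step 3 has mean at most $-3\beta/4$ in the correct orientation and at least $3\beta/4$ in the reversed one. Hoeffding's inequality shows that the step chooses correctly. Consequently
$$\mathbb E_x\big|\mathbb E[\hat r\mid x,a]-R(x,a)\big|\le\frac{CKd}{\Delta^4n}.\tag{7}$$

**Case (b).** By Lemma 3, the statistic in step 3 has bias at most $\varepsilon_N\le\beta/4$, so the orientation is again correct.

Augment $y$ with the uniform variable used to break ties. Let $U$ and $\hat U$ be its population quantiles under $\psi^\star$ and $\hat\psi$. Both are uniform, and $r=v(U)$ for the known quantile function $v$.

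Fix $\theta$. The sets $E=\{U\le\theta<\hat U\}$ and $E'=\{\hat U\le\theta<U\}$ have the same mass $b$. Put
$$\rho=\mathbb E_x\big|\Pr(E\mid x)-\Pr(E'\mid x)\big|\le2b .$$
Every pair in $E\times E'$ or $E'\times E$ has $\sigma_{\hat\psi}\ne1$. Therefore
$$\varepsilon_N\ge\mathbb E_{x,x'}\iint_{E\times E'}|D_{xx'}|\ge\mathbb E_x\Big|\mathbb E_{x'}\iint_{E\times E'}D_{xx'}\Big|=b\rho\ge\rho^2/2 .$$

The function $v$ is nondecreasing with values in $[0,1]$, so it is an average of threshold indicators. Hence $\mathbb E_x|\mathbb E[v(\hat U)-r\mid x]|\le\sqrt{2\varepsilon_N}$. Using empirical quantiles changes each threshold indicator with probability at most $2\varepsilon_N$. So (7) holds with right side $C\sqrt{\varepsilon_N}$.

**Policy learning.** Summing over actions, every policy's value under $\hat r$ differs from its true value by at most $K$ times the right side of (7). The oracle guarantee gives both batch bounds.

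For regret, take $\delta=1/T$. Explore for $n$ rounds, where $n$ is the larger of $K\sqrt{dT}/\Delta^2$ and the required sample size, and then run Exp4. The regret is at most $n+CTK^2d/(\Delta^4n)+O(\sqrt{KT\log|\Pi|})+1$. ∎

### A.4 Proof of Theorem 3

**Lemma 5 (Monotone scores detect improvement).** *Let $f^\star(z)\le f^\star(z')$. There is an upper set $B$ for $\psi^\star$ with the following property. If $\varphi$ is a bounded nondecreasing function of $\psi^\star$, with $\varphi\ge c$ on $B$ and $\varphi\le c$ off $B$, then*
$$\mathbb E_{z'}\varphi-\mathbb E_z\varphi\ge\mathrm{TV}(z,z')\;\mathbb E_z|\varphi-c| .$$
*In particular, with overlap $\eta$, the mean rank $M(z)=\mathbb E_z[u_{\psi^\star}]$ satisfies*
$$M(z')-M(z)\ge\tfrac14\eta^4\,\mathrm{TV}(z,z').\tag{8}$$

*Proof.* Assume $\mathrm{TV}(z,z')>0$, and let $B$ be the upward closure of $\{p_{z'}>p_z\}$. Definition 1 gives $p_{z'}\ge p_z$ on $B$, and $p_{z'}\le p_z$ elsewhere. Let $P_+$ and $P_-$ be the normalized positive and negative parts of $p_{z'}-p_z$. Then
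$$\mathbb E_{z'}\varphi-\mathbb E_z\varphi=\mathrm{TV}(z,z')\big(\mathbb E_{P_+}[\varphi-c]+\mathbb E_{P_-}[c-\varphi]\big).$$

On $B$, the determinant formed from $p_z$ and $P_+$ is a positive multiple of $D_{zz'}$. So $P_+$ stochastically dominates $p_z$ conditioned on $B$. This gives $\mathbb E_{P_+}[\varphi-c]\ge\mathbb E_z[(\varphi-c)\mathbf 1_B]$, which also holds trivially if $p_z(B)=0$. The symmetric argument applies to $P_-$, proving the first claim.

For (8), take $\varphi=u_{\psi^\star}$ and $c=\nu(B^c)$. A $\mu$-mass of at least $\eta$ overlaps $z$ by at least $\eta$. By concavity, $\omega:=\int\min(p_z,1)\,d\nu\ge\eta^2$.

The randomized quantile $U$ is uniform under $\nu$, and $\mathbb E[|U-c|\mid y]=|u_{\psi^\star}(y)-c|$. Any measure of mass $\omega$ dominated by the uniform law has $\int|U-c|\ge\omega^2/4$. Thus $\mathbb E_z|\varphi-c|\ge\eta^4/4$. ∎

**Part 1.** Run step 1 with $z=(x,a)$, and set $h=\hat u_{\hat\psi}$. Under any policy, the law of $z$ is at most $K\mu$. By Lemma 3, in the correct orientation,
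$$|\mathbb E_\pi h-\mathbb E_\pi M|\le K\varepsilon_N\quad\text{for all }\pi .$$
An importance-weighted estimate of $\mathbb E_{\pi_{\rm bad}}h$ on fresh data has error at most $CK\sqrt{d/n}$. Comparing it with $\frac12$ therefore selects the orientation.

Since $\pi^\star$ is optimal at every context, (8) gives
$$\mathbb E_{\pi^\star}M-\mathbb E_\pi M\ge\tfrac14\gamma\eta^4\big(V(\pi^\star)-V(\pi)\big).$$
Running the oracle on $h$ proves the batch bound. Taking $n$ of order $T^{2/3}$ gives the regret bound.

**Part 2.** Use one context and feedback symbols $0,A,B$. For $\epsilon\le1/6$, define the laws $P=(\frac12+\epsilon,\frac12-\epsilon)$ and $P'=(\frac12-\epsilon,\frac12+\epsilon)$ on $(A,B)$. Let $\delta_0$ be the point mass at symbol $0$.

| Environment | Rewards of $0,A,B$ | Action 0 | Action 1 | Action 2 |
|---|---|---|---|---|
| I | $0,\frac12,1$ | $\frac12\delta_0+\frac12P$ | $P$ | $P'$ |
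| II | $0,1,\frac12$ | $\frac12\delta_0+\frac12P'$ | $P$ | $P'$ |

The actions are ordered $0,1,2$ in I and $0,2,1$ in II. In both, we may take $\eta=\frac12$, $\gamma=1$ and $\Delta=\frac29$. Action 0 is a baseline with $\beta=\frac16$.

The wrong choice between actions 1 and 2 costs $\epsilon$, and action 0 costs at least $3/8$. Only action 0 distinguishes the environments. Each play of it contributes Kullback–Leibler divergence at most $9\epsilon^2$.

For the batch bound, take $\epsilon=1/(6\sqrt n)$. The total divergence is at most $1/4$, so Pinsker's inequality forces error $\Omega(\epsilon)$ with constant probability in one environment.

For regret, take $\epsilon=T^{-1/3}/6$. If action 0 is played at least $T^{2/3}$ times in expectation in I, the regret there is $\Omega(T^{2/3})$. Otherwise the two transcript laws have divergence at most $1/4$, and hence total variation distance below $1/2$. Considering whether action 2 is played at least $T/2$ times shows that the two regrets sum to at least $\epsilon T/4$.

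**Part 3.** Overlap holds with $\eta=1/\Lambda$. Obtain and orient $h$ as in Part 1. We improve it in two steps, each using fresh samples.

*Estimating $M$.* Regress $h(y)$ on $z$ by least squares over $g=\theta\circ f$, where $f\in\mathcal F$ and $\theta$ is nondecreasing into $[0,1]$. This class contains $M$. The identity
$$(g-h)^2=h^2+\int_0^12(s-h)\mathbf 1\{g>s\}\,ds$$
reduces uniform convergence to thresholds of members of $\mathcal F$, with error $C\sqrt{d/n}$.

Put $M_0(z)=\mathbb E[h\mid z]$. Lemma 3 gives $\mathbb E(M-M_0)^2\le\varepsilon_N$. The fitted $g$ therefore has $\mathbb E(g-M_0)^2\le C\varepsilon_N$, and so $\mathbb E|g-M|\le C\sqrt{\varepsilon_N}$.

*Sharpening.* Let $\varphi(y)=\mathbb E[M(z)\mid y]$. It is nondecreasing in $\psi^\star$, because Definition 1 is symmetric in the two variables. Since $p_z\ge1/\Lambda$ and $|u_{\psi^\star}-\frac12|\le\frac12$, for every $z$ and $c$,
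$$\mathbb E_z|\varphi-c|\ge\frac2\Lambda\mathrm{Cov}(\varphi,u_{\psi^\star})=\frac2\Lambda\mathrm{Var}(M)\ge\kappa:=\frac{\Delta^2}{64\Lambda^9}.$$
The last step uses $\mathrm{Var}(M)\ge\frac12(\mathbb E|M(z)-M(z')|)^2$, together with (8) and (3).

Set $\zeta=\kappa/40$. Since $p_z\le\Lambda$, we have $|\mathbb E[g\mid y]-\varphi|\le C\Lambda\sqrt{\varepsilon_N}$. This is at most $\zeta$ once $n\ge d\cdot\mathrm{poly}(\Lambda,1/\Delta)$.

Apply Lemma 4 with all nondecreasing grid-valued $\theta$, taking $\bar h$ to be $\varphi$ rounded down. We obtain $|\hat h-\varphi|\le9\zeta$ outside a set of mass $\rho\le Cd/(\zeta^4n)$. By Lemma 5, whenever $R(z)\le R(z')$,
$$\mathbb E_{z'}\hat h-\mathbb E_z\hat h\ge(\kappa-18\zeta)\,\mathrm{TV}(z,z')-2\Lambda\rho\ge\frac{\kappa\gamma}2\big(R(z')-R(z)\big)-2\Lambda\rho .$$

Now run Exp4 on $\hat h$, with $\delta=1/T$. The true regret is at most
$$n+1+\frac{2}{\kappa\gamma}\Big(O\big(\sqrt{KT\log|\Pi|}\big)+2\Lambda\rho T\Big).$$
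Take $n$ to be the larger of $\sqrt{dT}$ and the required sample size. ∎

### A.5 Proof of Theorem 4

Fit $\hat h\in\mathcal M$ by maximum likelihood, and let $(\hat f,\hat\psi)$ be its scores. For a realizable finite class, the expected squared total variation error of maximum likelihood is at most $C\log(|\mathcal M|/\delta)/n$ with probability at least $1-\delta$ (see Agarwal et al., 2020).

Fix $x$. Let $P_x$ be the true law of $(a,y)$. Let $\hat P_x$ have the same marginal on $y$ and conditional law $\hat h$. Their total variation distance $\epsilon_x$ satisfies
$$\mathbb E_x[\epsilon_x]\le C\sqrt{\log(|\mathcal M|/\delta)/n}.$$

For any scores, the values of $\tau$ under these two laws differ by at most $4\epsilon_x$. By Proposition 1, $(\hat f,\hat\psi)$ maximizes $\tau$ under $\hat P_x$. It is therefore within $8\epsilon_x$ of optimal under $P_x$.

The baseline condition and (3) give $\tau^\star\ge\beta/K$. Theorem 1 provides a sign $s$ with $W(\sigma_{\hat f}\ne s)\le CK\epsilon_x/(\eta^3\beta)$. Each pair of actions has probability $K^{-2}$, so
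$$\sigma_{\hat f}(a,a')\ne s\quad\Longrightarrow\quad\mathrm{TV}(a,a')\le\rho_x:=\frac{CK^3\epsilon_x}{\eta^3\beta}.$$

The learner orients $\hat f(x,\cdot)$ so that more than half of the actions lie strictly above $\pi_{\rm bad}(x)$, choosing arbitrarily if neither orientation does. It then plays a top-ranked action.

If $\rho_x<\beta$, the chosen orientation is $s$. The chosen action is then either optimal or incorrectly ordered against an optimal action, so it loses at most $\rho_x/\gamma$. If $\rho_x\ge\beta$, it loses at most $1\le\rho_x/\beta$. In both cases the loss is at most $\rho_x/(\beta\gamma)$. Averaging over $x$ completes the proof. ∎
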